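# RELEASING THE FEWEST PRESCRIBED CONSTRAINTS IN CORRELATION MATRIX PROBLEMS: AN OPTIMAL PENALTY METHOD UNDER AN EIGENVALUE MARGIN

Claude

*Autonomous unpublished manuscript*

## Contents

Summary

1. Introduction
2. Preliminaries
3. A Penalty and Rounding Method
4. Optimality of the Ratio
5. Optimality of the Quadratic Bound
6. Conclusions

Bibliography

## Summary

Prescribed values and bounds for the entries of a correlation matrix may be inconsistent. One then wants to release as few of them as possible and satisfy all the others exactly. We determine how well this can be done in polynomial time when a good repair with an eigenvalue margin exists.

Suppose that some correlation matrix with smallest eigenvalue at least $\varepsilon$ violates at most $k$ constraints, and at most $\Delta$ in any row. We show that an $\ell_1$-penalized problem, followed by a rounding of its residual, yields in polynomial time a positive definite correlation matrix that violates only

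$$O\big(k\,\Delta/\varepsilon^{2}\big)$$

constraints. The bound depends neither on the order of the matrix nor on the pattern of the constraints.

Our main theorem is that the ratio $\Delta/\varepsilon^2$ is optimal up to an absolute constant. For every fixed $\Delta$ and rational $\varepsilon\le 1/2$ with $\Delta/\varepsilon^2\ge10^7$, the ratio $10^{-7}\Delta/\varepsilon^2$ is NP-hard to achieve, even if all constraints are equalities.

Without a restriction on the rows, it suffices to release the $O(k^2/\varepsilon^2)$ constraints with the largest residuals. For problems with equalities and bounds, we prove that the exponent $2$ of $k$ cannot be lowered at any fixed margin $\varepsilon\in(0,1)$ unless P = NP.

# Chapter 1. Introduction

The nearest correlation matrix problem of Higham [16] is often solved under additional constraints on individual entries:

$$
\begin{array}{ll}
\min & F(X):=\frac12\|H\circ(X-G)\|_F^2\\
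\text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\
& X_{ij}\in I_{ij},\quad (i,j)\in\mathcal B,\\
& X\succeq0 .
\end{array}\tag{1.1}
$$

Here $\mathcal B$ is a set of pairs $i<j$, and each $I_{ij}\subseteq[-1,1]$ is a nonempty closed interval. A one-point interval is an equality constraint, and the other intervals are bounds. We call these the *prescribed constraints*. The unit diagonal and positive semidefiniteness are never relaxed.

If (1.1) is feasible, it can be treated by the Newton method of Gao and Sun [13]. For the infeasible case, Chen [9] minimizes $F(X)+\rho V(X)$ over all correlation matrices, where

$$V(X):=\sum_{(i,j)\in\mathcal B}\operatorname{dist}(X_{ij},I_{ij}).$$

Both the stopping rule and the experiments in [9] use the number of constraints that the computed matrix satisfies, but no bound on this number is given. That thesis ends by asking how the constraints responsible for infeasibility can be identified. We study this question in its quantitative form: how few constraints can an efficient algorithm get away with releasing?

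For general linear systems, the least number of violated relations is NP-hard to approximate within any constant; see Arora, Babai, Stern and Sweedyk [2] and Amaldi and Kann [1]. The closest matrix problems concern the repair of distances. Cohen-Addad, Fan, Lee and de Mesmay [11] give an $O(\log n)$ approximation for general metrics. For Euclidean distances, Bentert et al. [6] give parameterized algorithms and Fan [12] studies approximability. Bhore, Dey, de Mesmay and Newman [7] give an approximation scheme in fixed dimension, and prove a $c\log n$ hardness bound when the dimension is part of the input. For sparse least squares, Lin, Mirrokni and Woodruff [18] prove a lower bound in terms of a condition number, under a small-set expansion hypothesis. We know of no earlier dimension-free guarantee for the constraints of (1.1), and of no matching upper and lower bounds.

We compare an algorithm with the following repairs.

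**Definition 1.0.1.** Let $\varepsilon\in(0,1)$ and let $k,\Delta$ be positive integers. An *$(\varepsilon,k)$-repair* is a correlation matrix $X^\natural\succeq\varepsilon I$ that violates at most $k$ prescribed constraints. It is an *$(\varepsilon,k,\Delta)$-repair* if, in addition, each index belongs to at most $\Delta$ violated pairs.

We call $\varepsilon$ the *margin*. A margin is a natural requirement when the repaired matrix is to be inverted or factorized. Our results are as follows.

i) If an $(\varepsilon,k,\Delta)$-repair exists, a penalty method with a rounding step finds an $(\varepsilon/4,\,O(k\Delta/\varepsilon^2))$-repair in polynomial time (Theorem 3.3.1).

ii) Fix $\Delta$ and a rational $\varepsilon\le1/2$ with $\Delta/\varepsilon^2\ge10^7$. It is NP-hard to distinguish systems of equality constraints that have an $(\varepsilon,k,\Delta)$-repair from those for which every correlation matrix, singular or not, violates more than $10^{-7}k\Delta/\varepsilon^2$ constraints (Theorem 4.4.1).

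iii) If an $(\varepsilon,k)$-repair exists, it suffices to release the $O(k^2/\varepsilon^2)$ largest residuals of the penalized problem (Theorem 3.3.1). With equalities and bounds, $k^{2-\beta}$ is NP-hard to achieve for every fixed margin and every $\beta>0$. If the margin is only $1/n$, every fixed power of $k$ is NP-hard to achieve (Theorem 5.3.1).

iv) If an $(\varepsilon,k)$-repair exists, an $(\varepsilon/2,k)$-repair can be found in time $(128k^2/\varepsilon^2)^k$ times a polynomial (Theorem 3.4.1).

Results i) and ii) together show that, unless P = NP, the best polynomial-time ratio against such repairs is $\Theta(\Delta/\varepsilon^2)$. In particular, no reweighting scheme, nonconvex penalty or stronger relaxation that runs in polynomial time improves on this guarantee by more than a constant factor. The upper bounds are short once the appropriate sparsification theorem is used. Most of the work lies in the lower bounds.

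All input data are rational, and NP-hardness refers to deterministic polynomial-time reductions. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The matrix of all ones is $E$, the standard basis vectors are $\mathbf e_i$, and $[q]=\{1,\dots,q\}$. For a vector $x$ and a set $T$ of coordinates, $x(T):=\sum_{a\in T}x_a$. For a map $\pi$, the vector $\pi_*x$ has entries $(\pi_*x)_b=x(\pi^{-1}(b))$.

## 1.1 Outline of the paper

Chapter 2 states the known results that we use. Chapter 3 contains the algorithms and their analysis. Chapter 4 proves that the ratio $\Delta/\varepsilon^2$ is optimal, and Chapter 5 does the same for the exponent in $k^2$. Chapter 6 lists what remains open.

# Chapter 2. Preliminaries

## 2.1 Sparsification in terms of stable rank

The following theorem is due to Cohen, Nelson and Woodruff [10, Section 4]. It refines the method of Batson, Spielman and Srivastava [5].

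**Theorem 2.1.1.** There is an absolute constant $c_0$ with the following property. Given a real matrix $A$, an integer $\kappa\ge1$ and $\eta\in(0,1/2)$, a deterministic polynomial-time algorithm computes a diagonal matrix $S$ with at most $c_0\kappa/\eta^2$ nonzero entries such that

$$\|A^TS^2A-A^TA\|\le\eta\big(\|A\|^2+\|A\|_F^2/\kappa\big).$$

## 2.2 Label Cover

An instance of Label Cover consists of a bipartite multigraph, alphabets $\Sigma_1$ and $\Sigma_2$ for its left and right vertices, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labelling $\sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The PCP theorem [3, 4] and Raz's parallel repetition theorem [21] give the following.

**Theorem 2.2.1.** For every $\eta>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ for which it is NP-hard to distinguish the following cases: some labelling satisfies all edges, or every labelling satisfies at most an $\eta$ fraction of the edges.

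## 2.3 List recovery of folded polynomial codes

Let $p$ be a prime. For $f\in\mathbb F_p[Z]$ and $\sigma\in\mathbb F_p$, define

$$\psi_\sigma(f):=\big(f(\sigma),f(\sigma+1),\dots,f(\sigma+s-1)\big)\in\mathbb F_p^s .$$

The next proposition is a simple case of the list recovery argument of Parvaresh and Vardy [20] and Guruswami and Rudra [15], with additive folding. We include its proof.

**Proposition 2.3.1.** Let $\nu<p$ and $D\le p$ be positive integers, and let $T\subseteq\mathbb F_p^s$ satisfy $|T|<D^s$. There is a set $W$ of at most $p^s$ polynomials of degree less than $\nu$, with $0\in W$, such that every $f\notin W$ of degree less than $\nu$ has $\psi_\sigma(f)\in T$ for at most $sD\nu$ values of $\sigma$.

*Proof.* By counting coefficients, some nonzero $Q\in\mathbb F_p[Y_1,\dots,Y_s]$ with all individual degrees less than $D$ vanishes on $T$. Let $W$ consist of $0$ and all $f$ of degree less than $\nu$ for which

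$$Q\big(f(Z),\dots,f(Z+s-1)\big)$$

is the zero polynomial. For $f\notin W$, this polynomial has at most $sD\nu$ roots, and they include every $\sigma$ with $\psi_\sigma(f)\in T$.

The Artin–Schreier polynomial $Z^p-Z-1$ is irreducible over $\mathbb F_p$. In the field $\mathbb F_p[Z]/(Z^p-Z-1)$ we have $f^{p^i}=f(Z+i)$, and distinct polynomials of degree less than $\nu$ remain distinct. Each nonzero $f\in W$ is therefore a root of $Q(Y,Y^p,\dots,Y^{p^{s-1}})$. Since $D\le p$, this polynomial is nonzero and has degree less than $p^s$. Hence $|W|\le p^s$. □

# Chapter 3. A Penalty and Rounding Method

## 3.1 Introduction

For a symmetric matrix $X$, let $R(X)$ be the symmetric matrix with

$$R(X)_{ij}=X_{ij}-\Pi_{I_{ij}}(X_{ij}),\quad (i,j)\in\mathcal B,$$

and with zeros at all unconstrained positions, including the diagonal. Here $\Pi_{I_{ij}}$ is the projection onto $I_{ij}$. Then $V(X)=\sum_{i<j}|R(X)_{ij}|$. We also put $V_i(X):=\sum_j|R(X)_{ij}|$. All these functions are convex.

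A small penalty does not imply a sparse residual. However, if $\widetilde R$ is any symmetric matrix with zero diagonal, then $X-R(X)+\widetilde R$ satisfies every constraint outside the support of $\widetilde R$. So we look for a sparse $\widetilde R$ that is close to $R(X)$ in spectral norm, and let the margin absorb the difference.

## 3.2 The method

We use the objective of [9], with a margin and a bound on the penalty in each row:

$$
\begin{array}{ll}
\min & F(X)+\rho V(X)\\
\text{s.t.} & X_{ii}=1,\quad V_i(X)\le3\Delta,\quad i=1,\dots,n,\\
& X\succeq\frac\varepsilon2 I .
\end{array}\tag{3.1}
$$

**Lemma 3.2.1.** Let $R$ be symmetric with zero diagonal, and let $\theta>0$. Put $L=\sum_{i<j}|R_{ij}|$ and $D=\max_i\sum_j|R_{ij}|$. One can compute a symmetric $\widetilde R$, supported within the support of $R$, with $\|\widetilde R-R\|\le\theta$, in either of the following ways:

i) with at most $128c_0LD/\theta^2$ nonzero entries above the diagonal;

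ii) by keeping the $\lfloor 2L^2/\theta^2\rfloor$ entries of largest modulus above the diagonal (all of them if there are fewer), together with their transposes.

*Proof.* i) If $D\le\theta$, take $\widetilde R=0$, since $\|R\|\le D$. Otherwise let $A$ have one row

$$\sqrt{|R_{ij}|}\,\big(\mathbf e_i+\operatorname{sgn}(R_{ij})\mathbf e_j\big)^T$$

for each $i<j$ with $R_{ij}\ne0$. The off-diagonal part of $A^TA$ is $R$, and its $i$th diagonal entry is $\sum_j|R_{ij}|$. Thus $\|A\|^2\le2D$ and $\|A\|_F^2=2L$.

Since $D\le L$, the integer $\kappa=\lceil L/D\rceil$ is at most $2L/D$. Apply Theorem 2.1.1 with this $\kappa$ and $\eta=\theta/(8D)$. We obtain $\|A^TS^2A-A^TA\|\le\theta/2$, where $S$ has at most $128c_0LD/\theta^2$ nonzero entries. Let $\widetilde R$ be the off-diagonal part of $A^TS^2A$. Deleting the diagonal of a matrix at most doubles its spectral norm, so $\|\widetilde R-R\|\le\theta$.

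ii) We may assume $L>0$. At most $2L^2/\theta^2$ entries above the diagonal have modulus greater than $\theta^2/(2L)$, so all of them are kept. Hence

$$\|R-\widetilde R\|^2\le\|R-\widetilde R\|_F^2\le 2L\cdot\frac{\theta^2}{2L}=\theta^2 .\qquad\square$$

Part ii) is the classical estimate for best sparse approximation of an $\ell_1$-bounded vector.

**Algorithm 1 (Penalty and Rounding Method):**

**Step 0.** Choose $\varepsilon$, $\Delta$ and $\rho>0$.

**Step 1.** Compute a feasible point $\overline X$ of (3.1) whose objective value is within $\rho$ of the optimum.

**Step 2.** Apply Lemma 3.2.1 i) to $R(\overline X)$ with $\theta=\varepsilon/5$, obtaining $\widetilde R$.

**Step 3.** Release the constraints in the support of $\widetilde R$, and return $X:=\overline X-R(\overline X)+\widetilde R$.

## 3.3 Analysis of the method

**Theorem 3.3.1.** There is an absolute constant $c_1$ such that the following hold.

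i) Suppose that $X^\natural$ is an $(\varepsilon,k,\Delta)$-repair and $\rho\ge F(X^\natural)/k$. Then Algorithm 1 can be carried out in polynomial time. It returns a correlation matrix $X\succeq\frac\varepsilon4I$ with $\|X-\overline X\|\le\varepsilon/4$ that violates at most $c_1k\Delta/\varepsilon^2$ constraints.

ii) Suppose that $X^\natural$ is an $(\varepsilon,k)$-repair and $\rho\ge F(X^\natural)/k$. Omit the constraints on $V_i$ from (3.1), and use Lemma 3.2.1 ii) in Step 2. Then the same conclusions hold with at most $800k^2/\varepsilon^2$ violated constraints.

*Proof.* Every entry of $R(X^\natural)$ has modulus at most $2$. Thus $V(X^\natural)\le2k$, and in case i) also $V_i(X^\natural)\le2\Delta$. So $X^\natural$ is feasible for (3.1). It stays feasible when its off-diagonal entries are perturbed by at most $\varepsilon/(2n)$. The feasible set is bounded and has a polynomial-time separation oracle. The ellipsoid method [14] therefore performs Step 1 in polynomial time, with a rational $\overline X$.

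Since $F\ge0$,

$$\rho V(\overline X)\le F(X^\natural)+2\rho k+\rho\le4\rho k .$$

Hence $L\le4k$ in Lemma 3.2.1, and in case i) also $D\le3\Delta$. This gives the two bounds on the support of $\widetilde R$.

Outside this support, $X_{ij}=\Pi_{I_{ij}}(\overline X_{ij})\in I_{ij}$ for every constrained pair. The diagonal of $X$ is that of $\overline X$. Finally, $\|X-\overline X\|\le\varepsilon/4$ gives $X\succeq\frac\varepsilon4I$.

The gap between $\varepsilon/5$ and $\varepsilon/4$ allows for finite precision. Before applying Lemma 3.2.1 i), round the moduli of its input down to nearby squares of rationals. Afterwards, round $\widetilde R$ to a rational matrix without enlarging its support. Step 3 uses the exact $R(\overline X)$, so the constraints that are not released hold exactly. If the bound of the lemma exceeds $|\mathcal B|$, take $\widetilde R=R(\overline X)$. □

The condition on $\rho$ holds for every $\rho\ge\frac12\sum_{i,j}H_{ij}^2(1+|G_{ij}|)^2$. The algorithm does not need to know $k$. If $\Delta$ is unknown, one can try $\Delta=1,\dots,n$ and keep the best output. After Step 3, problem (1.1) without the released constraints has a positive definite feasible point.

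## 3.4 An exact count for small $k$

The loss in the number of violations can be avoided at a cost that is exponential only in $k$.

**Theorem 3.4.1.** Given $k$ and $\varepsilon$ for which an $(\varepsilon,k)$-repair exists, one can find an $(\varepsilon/2,k)$-repair in time $(128k^2/\varepsilon^2)^k$ times a polynomial in the input length.

*Proof.* For $\mathcal S\subseteq\mathcal B$, let $\mathcal Y_{\mathcal S}$ be the set of symmetric matrices with unit diagonal and entries in $[-1,1]$ that satisfy the constraints in $\mathcal B\setminus\mathcal S$. By the minimax theorem,

$$\max_{Y\in\mathcal Y_{\mathcal S}}\lambda_{\min}(Y)=\min_{Z\succeq0,\ \operatorname{Tr}Z=1}\ \max_{Y\in\mathcal Y_{\mathcal S}}\langle Z,Y\rangle .$$

Start from $\mathcal S=\emptyset$. Compute feasible $Y$ and $Z$ for the two sides, with values differing by at most $\varepsilon/4$. If $\lambda_{\min}(Y)\ge\varepsilon/2$, return $Y$. Otherwise, if $|\mathcal S|<k$, branch by adding to $\mathcal S$ one pair of $\mathcal B\setminus\mathcal S$ with $|Z_{ij}|\ge\varepsilon/(16k)$. Since $\|Z\|_F\le1$, there are at most $128k^2/\varepsilon^2$ branches.

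Let $\mathcal S^\natural$ be the set of constraints violated by a repair $X^\natural$. Suppose that $\mathcal S\subseteq\mathcal S^\natural$ and that nothing is returned at $\mathcal S$. Projecting the entries of $X^\natural$ in $\mathcal S^\natural\setminus\mathcal S$ onto their intervals gives some $Y^\natural\in\mathcal Y_{\mathcal S}$. We have $\langle Z,Y^\natural\rangle<3\varepsilon/4$ and $\langle Z,X^\natural\rangle\ge\varepsilon$. Therefore

$$\frac\varepsilon4<\langle Z,X^\natural-Y^\natural\rangle\le4\sum_{(i,j)\in\mathcal S^\natural\setminus\mathcal S}|Z_{ij}| .$$

So $\mathcal S\ne\mathcal S^\natural$, and some branch stays inside $\mathcal S^\natural$. The search thus succeeds at depth at most $k$. □

# Chapter 4. Optimality of the Ratio

## 4.1 Introduction

We first explain where the ratio comes from. In our instances, one index has to choose among $q$ labels, and each label is represented by $\Delta$ further indices. Choosing one label violates $\Delta$ constraints. A fractional choice instead creates errors of order $1/q$ in $q\Delta$ entries. We arrange that these errors can be absorbed only by a positive semidefinite matrix with diagonal $\varepsilon$. This requires $q\Delta\cdot q^{-2}\lesssim\varepsilon^2$. So if $q$ is a small multiple of $\Delta/\varepsilon^2$, a fractional choice violates a constant fraction of the $q\Delta$ constraints.

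Section 4.2 shows that it is NP-hard to decide whether the choices can be integral or must be spread out. Section 4.3 shows how to enforce auxiliary conditions, although any individual constraint may be violated. Section 4.4 combines the two.

## 4.2 Projection systems

A *projection system* consists of a finite set $\mathcal U$ of groups, an alphabet $\Sigma_u$ for each group, and a list of triples $(u,v,\pi)$ with $u\ne v$ and $\pi:\Sigma_u\to\Sigma_v$. A nonempty set $\mathcal U_0$ of groups, all with alphabet $[q]$, is *marked*.

An *integral solution* is a labelling $\sigma$ with $\pi(\sigma(u))=\sigma(v)$ for every triple. An *approximate solution* is a family of probability vectors $x_u\in\mathbb R^{\Sigma_u}$ with $\|\pi_*x_u-x_v\|_1\le1/40$ for every triple.

**Lemma 4.2.1.** For every fixed $q\ge2$, it is NP-hard to distinguish the following two cases for a projection system.

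i) An integral solution exists.

ii) For every approximate solution, and all sets $T_u\subseteq[q]$ $(u\in\mathcal U_0)$ with $\sum_u|T_u|\le q|\mathcal U_0|/128$, some marked group $u$ has $x_u([q]\setminus T_u)\ge1/10$.

*Proof.* Take a Label Cover instance from Theorem 2.2.1 with $\eta=1/(8q^2)$. Its vertices become unmarked groups, and its edges become triples. For each edge $e=(u,v)$ and each map $\phi:\Sigma_1\to[q]$, add a marked group $(e,\phi)$ and the triple $(u,(e,\phi),\phi)$. The number of maps $\phi$ is a constant. A labelling that satisfies all edges extends to an integral solution.

Suppose now that every labelling satisfies at most an $\eta$ fraction of the edges, and let $x$ be an approximate solution. Call a label $a$ of a left vertex $u$ *heavy* if $x_{u,a}\ge1/q$. Let $y_u$ be $x_u$ with its heavy coordinates set to zero.

Consider an edge $e=(u,v)$ with $\|y_u\|_1<1/2$. We claim that some heavy $a$ has $x_{v,\pi_e(a)}\ge1/(2q)$. Otherwise $x_{v,b}<\frac12((\pi_e)_*x_u)_b$ for every image $b$ of a heavy label. Summing over these $b$ gives $\|(\pi_e)_*x_u-x_v\|_1>1/4$, which is impossible.

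Label each vertex independently and uniformly from its labels of mass at least $1/(2q)$, or arbitrarily if there are none. Each vertex has at most $2q$ such labels. By the claim, an edge with $\|y_u\|_1<1/2$ is satisfied with probability at least $1/(4q^2)$. Hence these edges form at most a fraction $4q^2\eta=1/2$ of all edges.

Let $\mathbb E$ denote the average over the marked groups $(e,\phi)$, with $u$ the left end of $e$. We have shown that $\mathbb E\|\phi_*y_u\|_1\ge1/4$. Two distinct labels have the same image under a random $\phi$ with probability $1/q$, so

$$\mathbb E\|\phi_*y_u\|^2\le\mathbb E\|y_u\|^2+\frac1q\le\frac2q .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,(\phi_*y_u)(T_{(e,\phi)})\le\Big(\frac q{128}\cdot\frac2q\Big)^{1/2}=\frac18 .$$

Since $x_u\ge y_u$ entrywise and $\|\phi_*x_u-x_{(e,\phi)}\|_1\le1/40$, it follows that

$$\mathbb E\,x_{(e,\phi)}\big([q]\setminus T_{(e,\phi)}\big)\ge\frac14-\frac18-\frac1{40}=\frac1{10}.\qquad\square$$

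## 4.3 Replication of a template

A *template* consists of a finite set $\mathcal V$ and two collections of numbers in $[-1,1]$:

- *outer values* $c_{vw}=c_{wv}$, given for some pairs, including all pairs with $v=w$;
- *inner values* $a_{vw}=a_{wv}$, given for some pairs with $v\ne w$.

Its *$h$-fold replica* is the following system of equality constraints on a correlation matrix indexed by $\mathcal V\times[h]$:

$$X_{(v,i),(w,j)}=c_{vw}\quad(i\ne j),\qquad X_{(v,i),(w,i)}=a_{vw},$$

imposed whenever the value on the right is given.

**Lemma 4.3.1.**

i) Let $C\succeq0$ agree with the outer values. Let $A$ be symmetric with unit diagonal and $A-C\succeq\varepsilon I$. Then

$$X=C\otimes E+(A-C)\otimes I$$

is a correlation matrix with $X\succeq\varepsilon I$. The constraints that it violates are exactly the $h$ copies of the inner values with which $A$ disagrees.

ii) Let $B>0$, $\delta\in(0,1)$ and $h\ge(1+2B)(4|\mathcal V|/\delta)^4$. Suppose that some correlation matrix violates at most $Bh$ constraints of the replica. Then there are a matrix $C\succeq0$ and a correlation matrix $A$, both indexed by $\mathcal V$, such that

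- $|C_{vw}-c_{vw}|\le\delta$ for every outer value;
- $A$ disagrees with at most $2B$ inner values;
- $A-C\succeq-\delta I$.

*Proof.* i) The entry $X_{(v,i),(w,j)}$ equals $C_{vw}$ for $i\ne j$ and $A_{vw}$ for $i=j$. Moreover $C\otimes E\succeq0$.

ii) Write the given matrix $X$ as the Gram matrix of unit vectors $z_{v,i}$. Put

$$m_v=\frac1h\sum_iz_{v,i},\qquad p_{v,i}=z_{v,i}-m_v,\qquad C_{vw}=\langle m_v,m_w\rangle,$$

and let

$$\tau=\Big(\frac{1+2B}{h}\Big)^{1/2}\le\Big(\frac{\delta}{4|\mathcal V|}\Big)^2 .$$

Denote by $X^{vw}$ the $h\times h$ block of $X$ belonging to $v$ and $w$. If $c_{vw}$ is given, at most $(1+2B)h=\tau^2h^2$ entries of this block differ from $c_{vw}$, each by at most $2$. Since $C_{vw}$ is the average entry of the block,

$$|C_{vw}-c_{vw}|\le2\tau^2\le\delta .$$

Let $P=I-E/h$. The Gram matrix of $p_{v,1},\dots,p_{v,h}$ is

$$PX^{vv}P=P(X^{vv}-c_{vv}E)P .$$

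Its spectral norm is at most $\|X^{vv}-c_{vv}E\|_F\le2\tau h$. As $\|m_w\|\le1$, we get $\sum_i\langle p_{v,i},m_w\rangle^2\le2\tau h$ for all $v$ and $w$. The matrices $Y^{(i)}$ with entries $Y^{(i)}_{vw}=\langle p_{v,i},m_w\rangle$ therefore satisfy

$$\frac1h\sum_i\|Y^{(i)}\|_F^2\le2\tau|\mathcal V|^2\le\frac{\delta^2}8 .$$

Fewer than half of the copies $i$ have $\|Y^{(i)}\|_F>\delta/2$. Fewer than half contain more than $2B$ violated inner constraints. Choose a copy $i$ with neither property, and let $A$ be the Gram matrix of $(z_{v,i})_{v\in\mathcal V}$. Then

$$A-C=\big[\langle p_{v,i},p_{w,i}\rangle\big]_{v,w}+Y^{(i)}+(Y^{(i)})^T\succeq-\delta I .\qquad\square$$

## 4.4 The lower bound

**Theorem 4.4.1.** Fix an integer $\Delta\ge1$ and a rational $\varepsilon\in(0,1/2]$ with $\Delta/\varepsilon^2\ge10^7$. Given a system of equality constraints and an integer $k$, it is NP-hard to distinguish the following two cases.

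i) An $(\varepsilon,k,\Delta)$-repair exists.

ii) Every correlation matrix violates more than $10^{-7}k\Delta/\varepsilon^2$ constraints.

*Proof.* Put $\alpha=1-\varepsilon\ge1/2$ and

$$q=\Big\lfloor\frac{\Delta}{8000\,\varepsilon^2}\Big\rfloor .$$

Then $q\ge\Delta/(16000\varepsilon^2)$, so $q/512\ge10^{-7}\Delta/\varepsilon^2$.

Take a projection system from Lemma 4.2.1. Let $g=|\mathcal U|$ and $N=\sum_u|\Sigma_u|$, so that $g\le N$ and $q\le N$. List the scalar equations in $x_u(\Sigma_u)=1$ and $\pi_*x_u=x_v$ as

$$\sum_{u,a}w_{\ell,u,a}\,x_{u,a}=b_\ell,\qquad \ell\in\mathcal L,\tag{4.1}$$

where $w_{\ell,u,a}\in\{0,\pm1\}$ and $b_\ell\in\{0,1\}$.

**Step 1: The construction.** Let $\mathbf e_0$ and the $N$ vectors $\mathbf e_{u,a}$ be orthonormal. The template has five kinds of elements. Given any labelling $\sigma$, each element has a *model vector* of norm at most one.

| Element | Model vector |
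|---|---|
| leaf $(u,a,t)$, for $a\in\Sigma_u$, $t\in[\Delta]$ | $\mathbf e_{u,a}$ |
| equation $\ell\in\mathcal L$ | $N^{-1}\sum_{u,a}w_{\ell,u,a}\mathbf e_{u,a}$ |
| centre $u\in\mathcal U$ | $\mathbf e_{u,\sigma(u)}$ |
| mean $*$ | $g^{-1}\sum_u\mathbf e_{u,\sigma(u)}$ |
| sign element $(u,a,+)$, for $a\in\Sigma_u$ | $\frac12(\mathbf e_{u,a}+\mathbf e_{u,\sigma(u)})$ if $a\ne\sigma(u)$, and $\frac12(\mathbf e_{u,a}+\mathbf e_0)$ if $a=\sigma(u)$ |

The outer values are $\alpha$ times the following numbers:

(a) all inner products, including squared norms, among the model vectors of the leaves and equations;

(b) all inner products, including squared norms, among the model vectors of the centres and the mean;

(c) $0$, between a centre and each leaf of a different group;

(d) $b_\ell/(gN)$, between the mean and equation $\ell$;

(e) $1/2$, between $(u,a,+)$ and each of the following: itself, the centre $u$, and the leaf $(u,a,1)$.

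These numbers do not depend on $\sigma$. The model vectors realize (a), (b), (c) and (e) for every labelling. They realize (d) when $\sigma$ is an integral solution.

Inner values are given only within marked groups $u$. Between distinct leaves $(u,a,t)$ and $(u,a',t')$, the value is $\alpha$ if $a=a'$ and $0$ otherwise. Between the centre $u$ and each of its leaves, the value is $0$.

Set

$$B=\frac{q\Delta|\mathcal U_0|}{512},\qquad \delta=\min\Big\{\frac1{(4000N^3)^2},\ \frac{\varepsilon}{2q\Delta}\Big\},\qquad h=\big\lceil(1+2B)(4|\mathcal V|/\delta)^4\big\rceil .$$

The reduction outputs the $h$-fold replica and $k=h\Delta|\mathcal U_0|$. It takes polynomial time, and $Bh=qk/512$.

**Step 2: An integral solution gives a repair.** Let $\sigma$ be an integral solution. Let $C$ be $\alpha$ times the Gram matrix of its model vectors, and let $A$ be $C$ with its diagonal replaced by ones. Then $C$ agrees with the outer values, and $A-C\succeq\varepsilon I$.

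The matrix $A$ disagrees with the inner values only between a marked centre $u$ and the $\Delta$ leaves $(u,\sigma(u),t)$. Lemma 4.3.1 i) therefore gives an $(\varepsilon,k,\Delta)$-repair.

In the remaining steps, assume case ii) of Lemma 4.2.1. Suppose, for a contradiction, that some correlation matrix violates at most $Bh$ constraints. Let $C$ and $A$ be given by Lemma 4.3.1 ii).

**Step 3: The matrix $C$ gives an approximate solution.** Write $C/\alpha$ as the Gram matrix of vectors $y_v$. They realize (a)–(e) with errors at most $2\delta$. In particular $\|y_v\|^2\le2$. Define

$$\xi_{u,a}:=\langle y_u,y_{(u,a,1)}\rangle .$$

Suppose that the model vectors in family (a), or those in family (b), satisfy a linear relation with coefficients $\lambda_v$. All inner products in the family are prescribed, so

$$\Big\|\sum_v\lambda_vy_v\Big\|^2\le2\delta\Big(\sum_v|\lambda_v|\Big)^2 .$$

Consequently, each of the vectors

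$$y_{(u,a,t)}-y_{(u,a,1)},\qquad y_\ell-\frac1N\sum_{u,a}w_{\ell,u,a}\,y_{(u,a,1)},\qquad y_*-\frac1g\sum_uy_u$$

has norm at most $\sqrt{8\delta}$. The first of these gives

$$|\langle y_u,y_{(u,a,t)}\rangle-\xi_{u,a}|\le4\sqrt\delta .\tag{4.2}$$

In $\langle y_*,y_\ell\rangle$, replace both vectors by the sums above. This changes the inner product by at most $8\sqrt\delta$. By (c), the terms that pair different groups contribute at most $2\delta$ in modulus. Comparing with (d), we obtain

$$\Big|\sum_{u,a}w_{\ell,u,a}\,\xi_{u,a}-b_\ell\Big|\le gN(8\sqrt\delta+4\delta)\le12N^2\sqrt\delta .\tag{4.3}$$

Furthermore, (e) and the prescribed norms give

$$0\le\|y_u+y_{(u,a,1)}-2y_{(u,a,+)}\|^2\le2\xi_{u,a}+28\delta .\tag{4.4}$$

Put $\delta'=14N^2\sqrt\delta$, so that $7N\delta'\le1/40$. By (4.3) and (4.4), $\xi$ satisfies each equation of (4.1) to within $\delta'$, and $\xi_{u,a}\ge-\delta'$.

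Let $\xi_u^+$ be the positive part of $\xi_u$. Then $\|\xi_u^+-\xi_u\|_1\le N\delta'$, and $\|\xi_u^+\|_1$ is within $(N+1)\delta'$ of $1$. The probability vectors $x_u=\xi_u^+/\|\xi_u^+\|_1$ thus satisfy

$$\|x_u-\xi_u\|_1\le3N\delta' .\tag{4.5}$$

For every triple, $\|\pi_*x_u-x_v\|_1\le N\delta'+6N\delta'\le1/40$. Hence $x$ is an approximate solution.

**Step 4: One group keeps many constraints.** For each inner value with which $A$ disagrees, declare one leaf of that pair *spoiled*. There are at most $2B$ spoiled leaves. For marked $u$, let $T_u$ be the set of labels $a$ for which more than $\Delta/2$ of the leaves $(u,a,t)$ are spoiled. Then

$$\sum_u|T_u|\le\frac{4B}\Delta=\frac{q|\mathcal U_0|}{128}.$$

By Lemma 4.2.1 ii), some marked $u$ has $x_u([q]\setminus T_u)\ge1/10$.

Let $d=\lceil\Delta/2\rceil$. For each $a\notin T_u$ choose $d$ unspoiled leaves $(u,a,t)$, and call the resulting set $\Lambda$. Then $1\le|\Lambda|\le qd$, and $A$ agrees with all inner values on $\{u\}\cup\Lambda$.

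**Step 5: The contradiction.** Let $S=A-C+\delta I\succeq0$. On $\{u\}\cup\Lambda$, its diagonal entries are at most $\varepsilon+2\delta$. Between distinct leaves of $\Lambda$, the inner and outer values coincide, so the entries of $S$ have modulus at most $\delta$. Since $2\delta q\Delta\le\varepsilon$,

$$S_{uu}\le2\varepsilon,\qquad\sum_{v,v'\in\Lambda}S_{vv'}\le|\Lambda|\big(\varepsilon+2\delta|\Lambda|\big)\le2\varepsilon qd .$$

On the other hand, $A_{uv}=0$ for $v\in\Lambda$. By (4.2) and (4.5),

$$-\sum_{v\in\Lambda}S_{uv}=\alpha\sum_{v\in\Lambda}\langle y_u,y_v\rangle\ge\alpha d\Big(\frac1{10}-3N\delta'-q\delta'\Big)\ge\frac{d}{30}.$$

The Cauchy–Schwarz inequality for the semidefinite form $S$ now yields

$$\frac{d^2}{900}\le2\varepsilon\cdot2\varepsilon qd .$$

Thus $q\ge d/(3600\varepsilon^2)\ge\Delta/(7200\varepsilon^2)$, contrary to the choice of $q$. So every correlation matrix violates more than $Bh\ge10^{-7}k\Delta/\varepsilon^2$ constraints. □

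If $\Delta/\varepsilon^2<10^7$, the ratio of Algorithm 1 is already bounded by an absolute constant. The theorem applies to $\Delta=1$, where the violated pairs form a matching, and then shows that the factor $\varepsilon^{-2}$ is necessary. It also applies to $\varepsilon=1/2$, and then shows that the factor $\Delta$ is necessary. We have not tried to optimize the constant.

# Chapter 5. Optimality of the Quadratic Bound

## 5.1 Introduction

In Chapter 4, $k$ is much larger than $\Delta$. That construction therefore does not decide whether the bound $k^2$ of Theorem 3.3.1 ii) can be improved. For this we need a gap that is almost as large as $k$ itself, and we start from Exact Cover instead of Label Cover.

We follow the partial sums of a candidate solution through hash values, and use Proposition 2.3.1 to bound the number of partial sums that a small set of hash values can support. Related ideas occur in Umans's use of dispersers to create gaps [22] and in Marx's simulation of computations on hashed inputs [19]. The graphs below are instances of the minimum label path problem; see Broersma, Li, Woeginger and Zhang [8].

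## 5.2 A linear system

In Exact Cover we are given sets $S_1,\dots,S_\nu\subseteq\{0,\dots,m-1\}$, and ask whether some of them partition the ground set. The problem is NP-complete [17].

Fix an integer $s\ge2$. By repeating sets, we may assume that $\nu\ge\max\{m,2s\}$ and that $\nu$ exceeds any given constant. Choose a prime $p\in[\nu^{s+3},2\nu^{s+3}]$ and put

$$N=p^s,\qquad t=\nu^{s^2},\qquad k_0=\nu p .$$

We call the $N$ elements of $\mathbb F_p^s$ *colours*.

**Lemma 5.2.1.** In time polynomial in $\nu$, one can construct a system

$$\langle w_\ell,z\rangle\ge b_\ell,\qquad\ell\in\mathcal L,\tag{5.1}$$

with data in $\{0,\pm1\}$ and variables $z=(x,\varphi)$, where $x$ is indexed by the colours. The total number $M$ of variables and inequalities satisfies $M\ge\nu N$, and the following hold.

i) If an exact cover exists, then (5.1) has a $0/1$ solution in which $x$ has at most $k_0$ nonzero entries.

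ii) Suppose that no exact cover exists, and that $z$ satisfies each inequality of (5.1) to within $1/(8M^2)$. Then every set $T$ of fewer than $t$ colours satisfies $\sum_{a\notin T}x_a\ge1/(2\nu)$.

*Proof.* In $\mathbb F_p[Z]$, put $P_j=\sum_{i\in S_j}Z^i$ and $P_*=\sum_{i<m}Z^i$. Since $p>\nu$, an exact cover exists if and only if $\sum_j\omega_jP_j=P_*$ for some $\omega\in\{0,1\}^\nu$.

Let $r=s^2+3s+2$. For $\boldsymbol\sigma\in\mathbb F_p^r$, define the linear map

$$\Psi_{\boldsymbol\sigma}(f)=\big(\psi_{\sigma_1}(f),\dots,\psi_{\sigma_r}(f)\big).$$

Form a directed graph $\Gamma_{\boldsymbol\sigma}$ with nodes $(j,y)$, where $0\le j\le\nu$ and $y\in(\mathbb F_p^s)^r$. The node $(j,y)$ lies in layer $j$ and *carries* the colours $y_1,\dots,y_r$. For $j\in[\nu]$, two arcs leave $(j-1,y)$, with heads $(j,y)$ and $(j,y+\Psi_{\boldsymbol\sigma}(P_j))$. The source is $(0,0)$, and the sink is $(\nu,\Psi_{\boldsymbol\sigma}(P_*))$.

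The vector $\varphi$ has one coordinate for each arc of each graph. For every $\boldsymbol\sigma$ we impose two conditions:

- $\varphi$ is a nonnegative unit flow from the source to the sink of $\Gamma_{\boldsymbol\sigma}$;
- for every $j\in[\nu]$ and every colour $a$, the total flow into the nodes of layer $j$ that carry $a$ is at most $x_a$.

Each equation is written as two inequalities. Since $s$ is fixed, the system has polynomial size.

i) Let $f_j=\sum_{i\le j}\omega_iP_i$ be the partial sums of an exact cover. In each graph, send the flow along the nodes $(j,\Psi_{\boldsymbol\sigma}(f_j))$. Let $x$ be the indicator vector of the colours $\psi_\sigma(f_j)$ with $\sigma\in\mathbb F_p$ and $j\in[\nu]$. There are at most $\nu p$ of them.

ii) Let $W$ be given by Proposition 2.3.1 for $T$ and $D=\nu^s$. We claim that some $\boldsymbol\sigma$ has the following two properties.

(P1) If $f\in W$ and $f+P_j\notin W$, then $\Psi_{\boldsymbol\sigma}(f+P_j)$ contains a colour outside $T$.

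(P2) If $f\in W$ and $f\ne P_*$, then $\Psi_{\boldsymbol\sigma}(f)\ne\Psi_{\boldsymbol\sigma}(P_*)$.

Choose $\boldsymbol\sigma$ uniformly at random. A given requirement in (P1) fails with probability at most $(sD\nu/p)^r$. A given requirement in (P2) fails with probability at most $(\nu/p)^r$. Both numbers are at most $(2\nu)^{-r}$. There are at most $(\nu+1)p^s<(2\nu)^r$ requirements, which proves the claim.

Fix such a $\boldsymbol\sigma$. Call an arc of $\Gamma_{\boldsymbol\sigma}$ *admissible* if its head carries only colours in $T$. A path from the source determines bits $\omega_j$ and partial sums $f_j$, and its nodes are $(j,\Psi_{\boldsymbol\sigma}(f_j))$. If all its arcs are admissible, then $f_j\in W$ for all $j$, by (P1) and induction from $f_0=0$. If the path also ends at the sink, then (P2) gives $f_\nu=P_*$, which is excluded.

Let $\mathcal R$ be the set of nodes reachable from the source by admissible arcs. It does not contain the sink, and no arc leaving it is admissible. Put $\eta=1/(8M^2)$. Sum the conservation equations over $\mathcal R$, and use $\varphi_e\ge-\eta$ on the entering arcs. This gives

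$$\sum_{e\text{ leaves }\mathcal R}(\varphi_e+\eta)\ge1-2M\eta .$$

All numbers $\varphi_e+\eta$ are nonnegative. Each arc leaving $\mathcal R$ occurs in the inequality for some layer $j$ and some colour $a\notin T$. Hence the left side is at most

$$\nu\sum_{a\notin T}x_a+\nu N(M+1)\eta .$$

It follows that $\nu\sum_{a\notin T}x_a\ge1-4M^2\eta=1/2$. □

## 5.3 The lower bound

**Theorem 5.3.1.** For systems of equality constraints and lower bounds, with $k$ part of the input, the following hold.

i) Fix a rational $\varepsilon\in(0,1)$ and $\beta\in(0,1)$. It is NP-hard to distinguish systems that have an $(\varepsilon,k)$-repair from those for which every correlation matrix violates more than $k^{2-\beta}$ constraints.

ii) Fix $K\ge1$. It is NP-hard to distinguish systems of order $n$ that have a $(1/n,k)$-repair from those for which every correlation matrix violates more than $k^K$ constraints.

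*Proof.* We give one construction for a general margin $\varepsilon$, and choose $s$ and $\varepsilon$ at the end.

**Step 1: The construction.** Take the system of Lemma 5.2.1. Put $\alpha=1-\varepsilon$ and

$$d=4\Big\lceil\frac{9\varepsilon\nu^2k_0^2N}{\alpha^2}\Big\rceil,\qquad k=dk_0,\qquad B=\frac{dt}4,\qquad h=B+\Big\lceil\Big(\frac{16M^4}{\alpha}\Big)^2\Big\rceil .$$

Let $\Theta$ be the diagonal matrix with entry $2k_0$ on the coordinates of $x$ and $2M$ on those of $\varphi$. The correlation matrix has a distinguished index $0$ and two further kinds of indices $v$, each with a vector $g_v$:

- $d$ copies of each colour $a$, with $g_v=\mathbf e_a$;
- $h$ copies of each inequality $\ell$, with $g_v=\Theta w_\ell/(2M^2)$.

Since $k_0\le M$, all $g_v$ have norm at most one. The prescribed constraints are

$$
\begin{array}{ll}
X_{vv'}=\alpha\langle g_v,g_{v'}\rangle, & v,v'\text{ distinct and different from }0,\\
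X_{0v}=0, & v\text{ a copy of a colour},\\
X_{0v}\ge\alpha b_\ell/(2M^2), & v\text{ a copy of inequality }\ell .
\end{array}
$$

**Step 2: An exact cover gives a repair.** Take $z$ from Lemma 5.2.1 i), and put $g_0=\Theta^{-1}z$. Then $\|g_0\|\le1$. Let $X$ be $\alpha$ times the Gram matrix of all the vectors $g_v$, with its diagonal replaced by ones. Then $X\succeq\varepsilon I$. The only violated constraints join $0$ to the copies of colours $a$ with $x_a=1$. There are at most $dk_0=k$ of them.

**Step 3: Otherwise more than $B$ constraints are violated.** Suppose that no exact cover exists, but some correlation matrix $X$ violates at most $B$ constraints. From each violated pair, delete one index other than $0$. Let $U$ be the set of remaining indices other than $0$. All constraints on $\{0\}\cup U$ hold.

Let $T$ be the set of colours that lose more than $d/2$ copies. Then $|T|\le2B/d<t$.

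We have $X_{UU}=\Phi\Phi^T\succ0$, where row $v$ of $\Phi$ is

$$\big(\sqrt\alpha\,g_v,\ \tau_v\mathbf e_v\big),\qquad \tau_v=\big(1-\alpha\|g_v\|^2\big)^{1/2}\in(0,1] .$$

By the Schur complement, $y=\Phi^TX_{UU}^{-1}X_{U0}$ has norm at most one. Also $X_{U0}=\Phi y$. Writing $y=(\sqrt\alpha\,\xi,\zeta)$, we obtain

$$X_{0v}=\alpha\langle g_v,\xi\rangle+\tau_v\zeta_v\quad(v\in U),\qquad\|\zeta\|\le1 .\tag{5.2}$$

Put $z=(x,\varphi)=\Theta\xi$. Each inequality $\ell$ keeps at least $h-B$ copies, so one of them has $|\zeta_v|\le\alpha/(16M^4)$. For that copy, (5.2) and the lower bound on $X_{0v}$ give

$$\langle w_\ell,z\rangle\ge b_\ell-\frac1{8M^2}.$$

Lemma 5.2.1 ii) now yields $\sum_{a\notin T}\xi_a\ge1/(4\nu k_0)$. By the Cauchy–Schwarz inequality,

$$\sum_{a\notin T}\xi_a^2\ge\frac1{16\nu^2k_0^2N}.$$

If $v\in U$ is a copy of the colour $a$, then $\tau_v=\sqrt\varepsilon$ and $X_{0v}=0$. So (5.2) gives $\zeta_v=-\alpha\xi_a/\sqrt\varepsilon$. Consequently,

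$$1\ge\|\zeta\|^2\ge\frac d2\cdot\frac{\alpha^2}{\varepsilon}\cdot\frac1{16\nu^2k_0^2N}\ge\frac{36}{32},$$

which is a contradiction.

**Step 4: The parameters.** For i), the margin is fixed. Since $k_0=O(\nu^{s+4})$ and $N=O(\nu^{s^2+3s})$, with constants depending only on $s$, we have

$$k=O(\nu^{s^2+6s+14}).$$

For large $\nu$, we also have $B\ge Nt\ge\nu^{2s^2}$. Choose $s$ with $(2-\beta)(s^2+6s+14)<2s^2$. Then $B\ge k^{2-\beta}$ for large $\nu$.

For ii), take $\varepsilon=1/(36\nu^2k_0^2N)$. Then $d=4$, so $k\le8\nu^{s+4}$ and $B=\nu^{s^2}$. Choose $s$ with $K(s+4)<s^2$. Then $B\ge k^K$ for large $\nu$. Finally, $n\ge h\ge256M^8\ge1/\varepsilon$, so the repair of Step 2 has margin at least $1/n$. □

# Chapter 6. Conclusions

We have studied how to identify a small set of prescribed constraints whose release makes a correlation matrix problem feasible. Against repairs with margin $\varepsilon\le1/2$ and at most $\Delta$ violations per row, the best polynomial-time ratio is $\Theta(\Delta/\varepsilon^2)$ unless P = NP. It is attained by the penalized problem of [9], with a margin and row bounds added, followed by sparsification of the residual. When the margin is fixed and the rows are unrestricted, releasing the largest residuals gives $O(k^2)$ violations. This exponent is optimal for problems with equalities and bounds, again unless P = NP.

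The lower bounds are worst-case statements, and three questions remain open. First, Theorem 4.4.1 leaves some entries unprescribed, and Theorem 5.3.1 uses bounds. We do not know whether either threshold persists when every entry is fixed by an equality. Second, we have not determined the best dependence on $\varepsilon$ when $\Delta$ is comparable with $k$. Third, Theorem 3.3.1 keeps the output close to the penalized solution in spectral norm, but we have not determined the best trade-off between the number of violations and the least squares objective.
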